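# The Approximation Exponent of L1-Budgeted Opinion Minimization, via Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the L1-budgeted Opinion Susceptibility Problem, the resistance parameters of $n$ agents are changed by a bounded total amount so as to minimize the sum of the equilibrium opinions. The problem is known to be NP-hard, and its approximability was left open. This paper determines the approximability up to a factor $n^{\varepsilon}$.

Using E. Lee's hardness theorem for shortest path interdiction and the 2026 proof of the Unique Games Conjecture, we show that approximation within $n^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$, even if the budget may be exceeded by any constant factor. This holds on weighted undirected networks with a single stubborn agent. It also holds on unweighted undirected networks of maximum degree three. For an exact budget on weighted networks, an elementary reduction from vertex cover gives hardness within $n^{1/2-\varepsilon}$ without Unique Games.

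In the other direction, a linear programming algorithm achieves ratio $n+2$ within the budget, on every instance whose equilibrium equation has a unique solution throughout the feasible region.

## 1 Introduction

The Opinion Susceptibility Problem asks how far the opinions in a network can be driven down by making some people easier, and others harder, to persuade. This paper studies how well its L1-budgeted variant can be approximated in polynomial time.

### 1.1 Background

Abebe et al. [5] introduced the problem for a model that goes back to DeGroot [3] and to Friedkin and Johnsen [4]. Chan et al. [6] solved the unbudgeted variant by local search. When only a given number of agents may be modified, the problem is NP-hard [5].

C. S. Lee [1] and Chan and Lee [2] proved that the L1-budgeted variant is also NP-hard. These two works are the closest to ours. Their reduction slightly perturbs a complete graph, and the additive error that it rules out is below $n^{-6}$ [2, Corollary 3.7]. The report [1] closes by asking about hardness of approximation. Marumo et al. [7] gave a gradient method for $L_p$ budgets, whose guarantee concerns stationary points. Ristache et al. [8] proved inapproximability for a different objective, the median opinion. We know of no earlier constant-factor hardness, and no earlier approximation guarantee on general instances, for the L1-budgeted sum of opinions.

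Our lower bounds come from network interdiction. Gutfraind et al. [9] and Johnson and Gutfraind [10] proved NP-hardness for the interception of random walks. For shortest path interdiction, Khachiyan et al. [11] proved hardness within any factor below 2, and Baier et al. [12] studied the related length-bounded cuts. E. Lee [13] excluded every constant factor under Khot's Unique Games Conjecture [14]. That conjecture is proved in a 2026 preprint of OpenAI [15], and we call it the Unique Games Theorem.

### 1.2 Objectives

The aim is to replace the NP-hardness theorem of [1, Theorem 3.15] by upper and lower bounds with the same exponent. For fixed $\varepsilon>0$, we prove the following.

1. By the Unique Games Theorem, approximation within $n^{1-\varepsilon}$ is NP-hard, even with any constant multiple of the budget. Theorem 3.4 shows this for instances with the same innate opinions, initial resistances and resistance bounds as in [1]. Theorem 3.6 shows it for unweighted undirected graphs of maximum degree three.
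2. Without Unique Games, approximation within $n^{1/2-\varepsilon}$ is NP-hard for an exact budget on the first of these two classes (Theorem 3.3).
3. A polynomial-time algorithm has ratio $n+2$ whenever the equilibrium equation is uniquely solvable on the feasible region (Theorem 5.1).

We also show that the constant multiple in Theorem 3.4 cannot be replaced by a sufficiently large multiple of $\log n$ (Theorem 5.2).

### 1.3 Outline

Section 2 fixes the model and states the interdiction result that we use. Section 3 contains the reductions. Section 4 bounds the objective function by a linear program, and Section 5 gives the algorithms. Section 6 concludes.

## 2 Preliminaries

This section describes the dynamics, the optimization problem, and the problem from which we reduce.

### 2.1 Opinion dynamics model studied

There are $n$ agents, with innate opinions $s\in[0,1]^n$, resistance parameters $\alpha\in[0,1]^n$ and a row-stochastic interaction matrix $P$. With $A=\mathrm{Diag}(\alpha)$, the opinions evolve by
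$$z^{(t+1)}=As+(I-A)Pz^{(t)}.$$
An undirected graph with edge weights $w_{ij}$ defines the interaction matrix $P_{ij}=w_{ij}/\sum_k w_{ik}$.

Call $\alpha$ *proper* if from every agent a path along positive entries of $P$, possibly of length zero, leads to an agent of positive resistance. This is the standard condition for $I-(I-A)P$ to be invertible. For proper $\alpha$,
$$M:=[I-(I-A)P]^{-1}=\sum_{t\ge0}[(I-A)P]^t\ge 0,$$
and the opinions converge to $z(\alpha)=MAs\in[0,1]^n$. Inequalities between vectors or matrices are entrywise.

The following standard facts bound the equilibrium from both sides.

**Lemma 2.1** (Comparison). Let $\alpha$ be proper and $z=z(\alpha)$.

(a) If $y\ge As+(I-A)Py$, then $z\le y$.

(b) We have $z_i\ge\alpha_is_i$ for every $i$. For any agents $i_0,\dots,i_q$,
$$z_{i_0}\ \ge\ z_{i_q}\prod_{j=0}^{q-1}(1-\alpha_{i_j})P_{i_ji_{j+1}}.$$

*Proof.* For (a), multiply $[I-(I-A)P]y\ge As$ by $M\ge0$. For (b), drop nonnegative terms from $z_i=\alpha_is_i+(1-\alpha_i)\sum_jP_{ij}z_j$ and iterate. ∎

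### 2.2 The L1-budgeted variant

**Definition 2.2** (L1-Budgeted Opinion Susceptibility Problem [1]). The input consists of rational $s$ and $P$, rational vectors $0\le l\le\alpha^{(0)}\le u\le\mathbf 1$, and a rational budget $b>0$. Let
$$\Omega(b):=\{\alpha:\ l\le\alpha\le u,\ \|\alpha-\alpha^{(0)}\|_1\le b\}.$$
The task is to minimize $f(\alpha):=\mathbf 1^Tz(\alpha)$ over $\Omega(b)$. The minimum is denoted by OPT.

Throughout, every vector in $\Omega(b)$ is assumed to be proper. This follows from the assumption of [2] that $P$ is irreducible and some $l_i$ is positive.

An algorithm *approximates within $R$ with budget factor $c$* if it returns $\alpha\in\Omega(cb)$ with $f(\alpha)\le R\cdot\mathrm{OPT}$. Here OPT still refers to the budget $b$. A search task is called NP-hard if a polynomial-time algorithm for it implies P = NP.

The instances built in [1] have the following form.

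**Definition 2.3** (Single-source instance). An instance is *single-source* if $P$ is irreducible, one agent $0$ has $s_0=\alpha^{(0)}_0=l_0=u_0=1$, and every other agent $i$ has $s_i=\alpha_i^{(0)}=l_i=0$ and $u_i=1$.

On such an instance $1\le f(\alpha)\le n$, so spending nothing is already an $n$-approximation.

### 2.3 Shortest path interdiction

Let $G$ be an unweighted undirected graph with distinct terminals $\sigma,\tau$. For a set $X$ of non-terminal vertices, or of edges, let $\mathrm{dist}(G-X)$ be the distance from $\sigma$ to $\tau$ after $X$ is deleted. It may be infinite.

**Theorem 2.4** (E. Lee [13, Theorems 1.3(3) and 1.4(3)], with the Unique Games Theorem [15]). For every constant $C\ge2$ there is an integer constant $\ell\ge C$ for which the following task is NP-hard, both for vertex deletion and for edge deletion.

The input is $(G,\sigma,\tau)$ and an integer $k\ge1$, with the promise that some $X^*$ satisfies $|X^*|\le k$ and $\mathrm{dist}(G-X^*)\ge\ell$. The task is to find $X$ with $|X|\le Ck$ and $\mathrm{dist}(G-X)>\ell/C$.

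In [13] the number $k$ is not part of the input. This makes no difference, since one can test the empty set, try every $k$, and keep the smallest valid output. Theorem 2.4 is our only use of [15].

## 3 Inapproximable L1-Budgeted Problem

The main effort in [1] goes into showing that an optimal solution spends its budget in whole units. Our reductions do not need such a statement.

We arrange that opinions fall by a large polynomial factor along each edge of $G$. Any fractional allocation is then rounded by a threshold, and the agents below the threshold weaken a short path by a comparatively small factor. Finally, many *followers* are placed at $\sigma$, so that the objective measures how much of the opinion held at $\tau$ reaches $\sigma$.

### 3.1 Single-source instances

**Reduction Construction.** Fix integer constants $\ell\ge2$, $a\ge2$ and $c\ge1$. Let $G=(V,E)$ be a simple graph with $m:=|V|\ge12c$ and non-adjacent terminals $\sigma,\tau$, and let $1\le k\le m$. Put
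$$r:=m^a,\qquad N:=r^{\ell-1},\qquad U:=V\setminus\{\sigma,\tau\}.$$
The agents are $\tau$, which serves as agent $0$, the vertices of $U$, a hub $h$, and $N$ followers. They are joined as follows.

- Each edge of $G-\sigma$ has weight $N$.
- The hub is joined to each agent of $U\cup\{0\}$ with weight $mrN$.
- Each follower is joined to the hub, and to each neighbour of $\sigma$ in $G$, with weight $1$.

Take the single-source instance on this graph with budget $b:=k+1$.

The graph is connected, and its weights are integers of size at most $n^3$. The number of agents satisfies
$$n=N+m<r^{\ell},\tag{1}$$
so the construction takes polynomial time.

At an agent $v\in U$, the edges that do not go to the hub have total weight at most $mN$. A follower has at most $m$ neighbours, and the hub has weighted degree at most $m^2rN$. Therefore, for $v\in U$,
$$\sum_{j\ne h}P_{vj}\le\frac1r,\qquad P_{vw}\ge\frac1{2mr}\quad\text{if } vw \text{ is an edge of } G-\sigma.\tag{2}$$
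Moreover,
$$P_{h0}\ge\frac1m,\qquad P_{ij}\ge\frac1m\quad\text{if } j \text{ is a neighbour of a follower } i.\tag{3}$$

The first lemma turns a good deletion set into a good allocation.

**Lemma 3.1** (Forward Direction). If some $X\subseteq U$ has $|X|\le k$ and $\mathrm{dist}(G-X)\ge\ell$, then $\mathrm{OPT}\le3$.

*Proof.* Raise the resistance of every agent in $X\cup\{h\}$ to $1$, at cost at most $b$. For $v\in(U\setminus X)\cup\{0\}$, let $\delta(v)$ be the smaller of $\ell-1$ and the distance from $v$ to $\tau$ in $G-X$. Define
$$y_i:=\begin{cases}0&\text{if } i\in X\cup\{h\},\\ r^{-\delta(i)}&\text{if } i\in(U\setminus X)\cup\{0\},\\ r^{-(\ell-1)}&\text{if } i\text{ is a follower.}\end{cases}$$

We check the hypothesis of Lemma 2.1(a) for each kind of agent.

- An agent $i$ of resistance $1$ has $y_i=s_i$.
- If $v\in U\setminus X$, every neighbour $j$ of $v$ has $y_j\le ry_v$, and $y_h=0$. Hence $(Py)_v\le y_v$ by (2).
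- A neighbour $v\notin X$ of $\sigma$ has $\delta(v)=\ell-1$. Hence $(Py)_i\le y_i$ for every follower $i$.

It follows that $f\le\mathbf 1^Ty\le1+m/r+Nr^{-(\ell-1)}\le3$. ∎

The second lemma rounds an arbitrary allocation, which need not be optimal or integral.

**Lemma 3.2** (Backward Direction). Let $d\in[1,\ell]$ be real. Given $\alpha\in\Omega(cb)$ with
$$f(\alpha)<m^{-3\ell}\,r^{\ell-d},$$
one can find in polynomial time a set $X\subseteq U$ with $|X|\le cb-1$ and $\mathrm{dist}(G-X)>d$.

*Proof.* Let $B:=cb$, which is an integer, and put
$$Y:=\Big\{i\ne0:\ \alpha_i>\frac B{B+1}\Big\},\qquad X:=Y\cap U,\qquad\kappa:=\frac1{2m(B+1)}.$$
Then $|Y|\le B$, and $1-\alpha_i\ge1/(B+1)$ for all $i\notin Y\cup\{0\}$. Since $B\le2cm$ and $m\ge12c$, we have
$$\kappa\ge\frac1{6cm^2}\ge\frac2{m^3}\qquad\text{and}\qquad N\ge m^2\ge2B.$$
In particular, at least $N/2$ followers lie outside $Y$. Let $i$ be any of them.

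Suppose that $h\notin Y$. Lemma 2.1(b) along the path $i,h,0$, together with (3), gives $z_i\ge\kappa^2\ge\kappa^\ell r^{1-d}$.

Suppose instead that a shortest path from $\sigma$ to $\tau$ in $G-X$ has $q\le d$ edges. Replace its first vertex $\sigma$ by $i$. In Lemma 2.1(b), the first step contributes at least $\kappa$ by (3), and every later step contributes at least $\kappa/r$ by (2). Again $z_i\ge\kappa^qr^{1-q}\ge\kappa^\ell r^{1-d}$.

In either case,
$$f(\alpha)\ge\frac N2\,\kappa^\ell r^{1-d}\ge m^{-3\ell}r^{\ell-d},$$
contrary to the hypothesis. Hence $\mathrm{dist}(G-X)>d$ and $h\in Y$. The latter gives $|X|\le B-1$. ∎

Vertex cover alone now yields a polynomial gap. The graph in the next proof is a constant-length form of the factor-two gap for interdiction, in the spirit of the vertex cover reductions in [11, 12].

**Theorem 3.3.** Fix $\varepsilon\in(0,1/2)$. For single-source instances on connected undirected graphs with integer weights at most $n^3$, it is NP-hard to distinguish $\mathrm{OPT}\le3$ from $\mathrm{OPT}>n^{1/2-\varepsilon}$. Consequently, approximation within $n^{1/2-\varepsilon}$ with budget factor $1$ is NP-hard.

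*Proof.* Subdividing every edge of a graph twice raises its vertex cover number by exactly the number of edges [16]. The resulting graph is tripartite, with the original vertices as one part. Thus it is NP-hard to decide whether a graph $H$ with a given partition into independent sets $V_1,V_2,V_3$ has a vertex cover of size at most $k$.

**Reduction Construction.** Let $L:=\lceil2/\varepsilon\rceil$. Form $G$ from $H$ by adding a vertex $\sigma$ adjacent to all of $V_1$ and a vertex $\tau$ adjacent to all of $V_3$. For each $v\in V_2$, also add two new paths of $L$ edges, one from $\sigma$ to $v$ and one from $v$ to $\tau$. Apply the construction above with $\ell=2L$, $a=\lceil6/\varepsilon\rceil$ and $c=1$. Inputs of bounded size are solved directly.

**Forward Direction.** Let $X$ be a vertex cover of $H$ of size at most $k$. No edge of $H$ survives in $G-X$, so $\mathrm{dist}(G-X)\ge2L$. Lemma 3.1 gives $\mathrm{OPT}\le3$.

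**Backward Direction.** Suppose that no such cover exists, and let $X\subseteq U$ with $|X|\le k$. Replace each member of $X$ that is interior to an added path by the vertex of $V_2$ on that path. The resulting set misses both ends of some edge of $H$. This edge and the connections from its ends to the terminals survive in $G-X$, so $\mathrm{dist}(G-X)\le L+2$.

As this holds for every such $X$, Lemma 3.2 with $d=L+2$, followed by (1), gives
$$\mathrm{OPT}\ge m^{-3\ell}r^{L-2}=r^{\ell(1/2-1/L-3/a)}\ge r^{\ell(1/2-\varepsilon)}>n^{1/2-\varepsilon}.$$
The last assertion of the theorem follows by using $\varepsilon/2$ in place of $\varepsilon$, which absorbs the factor $3$ for large $n$. ∎

Starting from Theorem 2.4 instead, we obtain the main result.

**Theorem 3.4** (using the Unique Games Theorem). Fix $\varepsilon\in(0,1)$ and $c\ge1$. Consider single-source instances on connected undirected graphs with integer weights at most $n^3$. Under the promise that $\mathrm{OPT}\le3$, it is NP-hard to find $\alpha\in\Omega(cb)$ with $f(\alpha)\le n^{1-\varepsilon}$. Consequently, approximation within $n^{1-\varepsilon}$ with budget factor $c$ is NP-hard.

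*Proof.* We may take $c$ to be an integer. Let $C:=\max\{2c,\lceil2/\varepsilon\rceil\}$ and $a:=\lceil6/\varepsilon\rceil$, and take $\ell$ from the vertex version of Theorem 2.4.

Let $(G,\sigma,\tau,k)$ satisfy the promise of that theorem. The terminals are non-adjacent because $\ell\ge2$. We may assume that $k\le m$, and that $m$ exceeds any fixed constant, since smaller inputs can be solved by enumeration. By Lemma 3.1, the constructed instance has $\mathrm{OPT}\le3$.

Suppose that we are given $\alpha\in\Omega(cb)$ with $f(\alpha)\le n^{1-\varepsilon}$. Put $d:=\ell/C\in[1,\ell]$. By (1),
$$m^{-3\ell}r^{\ell-d}=r^{\ell(1-1/C-3/a)}\ge r^{\ell(1-\varepsilon)}>n^{1-\varepsilon}\ge f(\alpha).$$
Lemma 3.2 now produces $X$ with $|X|\le c(k+1)\le Ck$ and $\mathrm{dist}(G-X)>\ell/C$. This solves the task of Theorem 2.4. The last assertion again follows by using $\varepsilon/2$. ∎

The argument also applies to the other budget constraints studied in [5, 7].

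**Corollary 3.5.** Theorems 3.3 and 3.4, the latter again using the Unique Games Theorem, remain true if the cost $\|\alpha-\alpha^{(0)}\|_1$ is replaced by $\sum_i|\alpha_i-\alpha_i^{(0)}|^p$ for a fixed real $p\ge1$, or by the number of modified agents.

*Proof.* The allocation in Lemma 3.1 changes at most $b$ agents, each by exactly $1$, so it remains feasible.

The number of modified agents is at least the L1 cost, so Lemma 3.2 applies to it unchanged. For the $p$-th power cost, define $Y$ by the condition $\alpha_i^p>B/(B+1)$. Then $|Y|\le B$, and for $i\notin Y\cup\{0\}$,
$$1-\alpha_i\ge\frac{1-\alpha_i^p}{p}\ge\frac1{p(B+1)}.$$
The proof of Lemma 3.2 goes through with $\kappa/p$ in place of $\kappa$ once $m\ge12pc$. ∎

### 3.2 Unweighted networks of maximum degree three

The instances above use large weights and large degrees. Both can be avoided if several agents may have innate opinion $1$ and the initial resistances may be positive. The decay along an edge of $G$ is now produced by a path of logarithmic length.

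**Theorem 3.6** (using the Unique Games Theorem). Fix $\varepsilon\in(0,1/2)$ and $c\ge1$. Consider instances on connected unweighted undirected graphs of maximum degree three, with
$$s_i\in\{0,1\},\qquad\alpha_i^{(0)}\in\{0,\tfrac12\},\qquad[l_i,u_i]=[0,1]\qquad\text{for all } i.$$
Under the promise that $\mathrm{OPT}\le n^\varepsilon$, it is NP-hard to find a proper $\alpha\in\Omega(cb)$ with $f(\alpha)\le n^{1-\varepsilon}$. Consequently, approximation within $n^{1-2\varepsilon}$ with budget factor $c$ is NP-hard.

*Proof.* Choose $C>\max\{2c,16/\varepsilon\}$ and $a:=\lceil32/\varepsilon\rceil$, and take $\ell$ from the edge version of Theorem 2.4. Let $(G,\sigma,\tau,k)$ satisfy its promise.

If the terminals lie in different components, the empty set solves the task. Otherwise we restrict $G$ to their component. In this proof $m$ is the number of edges of $G$, and we may assume $k\le m$. Put
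$$g:=\lceil\log_2m\rceil,\qquad L:=ag,\qquad D:=\ell L.$$
As $D=O(\log m)$, we may assume $m\ge3cD$.

**Reduction Construction.** The network is built in four steps.

1. For each edge $e$ of $G$ and each end $v$ of $e$, take a complete binary tree $T(e,v)$ of depth $g$. Label distinct leaves of it by the edges of $G$ at $v$, including $e$ itself.
2. For each edge $e=vw$, join the roots of $T(e,v)$ and $T(e,w)$ by a new path of $L$ edges, called the *wire* of $e$.
3. For distinct edges $e,e'$ at $v$, join leaf $e'$ of $T(e,v)$ to leaf $e$ of $T(e',v)$.
4. For each edge $e$ at $\sigma$, join leaf $e$ of $T(e,\sigma)$ to the root of a new complete binary tree of depth $D$. The vertices of these new trees are the followers.

For each edge $e$ at $\tau$, leaf $e$ of $T(e,\tau)$ is a *source*. Sources have innate opinion $1$, and all other agents have innate opinion $0$. Followers have initial resistance $0$. The remaining agents form the *core* and have initial resistance $1/2$. The budget is $b:=k/2$.

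The *territory* of $e$ consists of its wire, its two trees, and its follower tree if it has one. The territories partition the agents.

The network is connected and has maximum degree three. The core has at least $2m^2$ agents, and at most $m(8m+L)\le9m^2$. There are at most $m2^{D+1}$ followers. Thus
$$2^D\le n\le2^{D+g+2},\tag{4}$$
which is polynomial in $m$. The total initial resistance is at least $m^2>cb$, so every vector in $\Omega(cb)$ is nonzero and hence proper.

**Forward Direction.** Let $X^*$ be the promised set. For each $e\in X^*$, raise one interior agent of its wire to resistance $1$, and call this agent *blocked*. The cost is at most $b$.

Define $y_i:=0$ for blocked agents. For any other core agent, put $y_i:=2^{-\delta(i)}$, where $\delta(i)$ is its distance to the nearest source along paths that avoid blocked agents, and $2^{-\infty}=0$. Give each follower the value of the core leaf to which its tree is attached.

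The hypothesis of Lemma 2.1(a) holds for each kind of agent.

- A blocked agent has resistance $1$ and $y_i=s_i$.
- A source has $y_i=1$, and $y\le\mathbf 1$.
- Any other core agent $i$ has resistance $1/2$, innate opinion $0$, and neighbours of value at most $2y_i$.
- A follower has the same value as all its neighbours.

Trees belonging to different vertices of $G$ are connected only through wires. A path from a tree $T(e,\sigma)$ to a source that avoids blocked agents must therefore traverse at least $\ell$ wires. So every follower has $y_i\le2^{-D}$, and
$$\mathrm{OPT}\le9m^2+2m\le2^{3g}\le2^{\varepsilon D}\le n^\varepsilon.$$

**Backward Direction.** Let $\alpha\in\Omega(cb)$. Let $X$ be the set of edges whose territory contains an agent $i$ with $|\alpha_i-\alpha_i^{(0)}|>1/4$. Then $|X|\le4cb\le Ck$. Put $d:=\ell/C$. It suffices to show that $\mathrm{dist}(G-X)\le d$ implies $f(\alpha)>n^{1-\varepsilon}$.

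Let $e_1,\dots,e_q$ be a path from $\sigma$ to $\tau$ in $G-X$ with $q\le d$. The follower tree of $e_1$ has $2^{2g}\ge m^2$ disjoint subtrees rooted at depth $2g$. Since $cb\le cm/2$, one of them, say $S$ with root $w$, satisfies
$$\sum_{i\in S}\alpha_i\le\frac c{2m}.\tag{5}$$

We first bound $z_w$. Inside the territories of $e_1,\dots,e_q$ there is a path from $w$ to a source with
$$2g+q(L+2g+1)\le2g+2dL$$
steps. All its agents have resistance at most $3/4$, and the source has resistance at least $1/4$. Each step contributes at least $1/12>2^{-4}$ in Lemma 2.1(b). Hence
$$z_w\ge2^{-8g-8dL-2}.\tag{6}$$

Next we show that the opinion is nearly constant on $S$. Write $j'\sim j$ for adjacency. At a follower $j$, the equilibrium equation can be written as
$$\sum_{j'\sim j}(z_{j'}-z_j)=\alpha_j\sum_{j'\sim j}z_{j'}.$$
Take $i\in S\setminus\{w\}$ with parent $\pi(i)$, and sum this equation over the subtree $S_i$ rooted at $i$. The edges inside $S_i$ cancel on the left, leaving
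$$z_{\pi(i)}-z_i=\sum_{j\in S_i}\alpha_j\sum_{j'\sim j}z_{j'}.$$
The right side is nonnegative, so $z_i\le z_w$ throughout $S$. By (5), the right side is then at most $3cz_w/(2m)$. As $S$ has depth at most $D$ and $m\ge3cD$, every $i\in S$ has $z_i\ge z_w/2$.

Finally, $|S|\ge2^{D-2g}$, so (6) gives $f(\alpha)\ge2^{D-8dL-10g-3}$. With (4),
$$\frac{f(\alpha)}n\ge2^{-8dL-16g}\ge2^{-D(8/C+16/a)}>2^{-\varepsilon D}\ge n^{-\varepsilon}.$$
Thus any $\alpha\in\Omega(cb)$ with $f(\alpha)\le n^{1-\varepsilon}$ yields a set $X$ that solves the task of Theorem 2.4. ∎

## 4 Linear Bounds on the Objective Function

We now turn to general instances. There OPT can be zero or exponentially small, so an arbitrary feasible point carries no guarantee. A good solution may also have to raise some resistances and lower others.

The equilibrium equation can be written as
$$z_i=(Pz)_i+\alpha_i\big(s_i-(Pz)_i\big).\tag{7}$$
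Its only nonlinear term is $\alpha_i(Pz)_i$. We replace the second factor of this term by a fixed number.

**Definition 4.1** (Linear relaxation). For $\theta>0$, let $\mathrm{LP}(\theta)$ be the following system in the variables $\alpha,x\in\mathbb R^n$:
$$\alpha\in\Omega(b),\qquad x\ge0,\qquad\mathbf 1^Tx\le\theta,\qquad x_i\ge(Px)_i+\alpha_i(s_i-\theta)\ \text{ for all } i.$$

With one auxiliary variable for each $|\alpha_i-\alpha_i^{(0)}|$, this is a linear program with $O(n)$ variables and constraints.

**Lemma 4.2** (Feasibility). If $\theta\ge\mathrm{OPT}$, then $\mathrm{LP}(\theta)$ is feasible.

*Proof.* Take an optimal $\alpha$ and $x=z(\alpha)$. Then $x\ge0$ and $(Px)_i\le\mathbf 1^Tx\le\theta$ for all $i$. The remaining constraints follow from (7). ∎

Conversely, the error of the relaxation is repaired by adding $\theta$ to every opinion. This holds however slowly the dynamics converges.

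**Lemma 4.3** (Uniform shift). If $(\alpha,x)$ satisfies $\mathrm{LP}(\theta)$, then $z(\alpha)\le x+\theta\mathbf 1$. In particular, $f(\alpha)\le(n+1)\theta$.

*Proof.* Let $y:=x+\theta\mathbf 1$. Since $P$ is row-stochastic, $Py=Px+\theta\mathbf 1$. For every $i$,
$$\alpha_is_i+(1-\alpha_i)(Py)_i=(Px)_i+\alpha_i(s_i-\theta)+\theta-\alpha_i(Px)_i\le x_i+\theta=y_i.$$
Lemma 2.1(a) gives $z(\alpha)\le y$, and $\mathbf 1^Ty\le(n+1)\theta$. ∎

## 5 Approximation Algorithms

The first algorithm matches the exponent of Section 3. The second shows how much extra budget suffices to escape Theorem 3.4.

### 5.1 The main algorithm

Algorithm 1 searches a geometric sequence for a value of $\theta$ at which the relaxation is feasible.

**Algorithm 1: Linear Relaxation Search**

**Input:** An instance of Definition 2.2.

**Output:** A resistance vector in $\Omega(b)$.

1. Compute $\mu\leftarrow\min\{s^T\alpha:\alpha\in\Omega(b)\}$ by linear programming.
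2. If $\mu=0$, return a minimizer from line 1.
3. Set $\theta\leftarrow\mu$.
4. While $\mathrm{LP}(\theta)$ is infeasible, set $\theta\leftarrow\frac{n+2}{n+1}\,\theta$.
5. Return $\alpha$ from a solution $(\alpha,x)$ of $\mathrm{LP}(\theta)$.

**Theorem 5.1.** On every instance in which all vectors of $\Omega(b)$ are proper, Algorithm 1 runs in polynomial time and returns $\alpha\in\Omega(b)$ with $f(\alpha)\le(n+2)\,\mathrm{OPT}$.

*Proof.* If $\mu=0$, the returned vector has $As=0$, so $f(\alpha)=0$.

Suppose that $\mu>0$. Lemma 2.1(b) gives $f(\alpha)\ge s^T\alpha$ on $\Omega(b)$, so $\mu\le\mathrm{OPT}$. By Lemma 4.2, the value $\theta$ is increased only while $\theta<\mathrm{OPT}$. Its final value is therefore at most $\frac{n+2}{n+1}\mathrm{OPT}$, and Lemma 4.3 gives the ratio.

Since $\mathrm{OPT}\le n$, the loop runs $O(1+n\log(n/\mu))$ times. The number $\mu$ is the value of a rational linear program, so it has polynomially many bits. Hence the number of iterations and the bit length of every $\theta$ are polynomial in the input size. ∎

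### 5.2 A logarithmic budget factor

The next proof adapts the greedy analysis of Nemhauser et al. [17] to fractional steps. Diminishing returns for the interception of random walks was used earlier in [9].

**Theorem 5.2.** For single-source instances and rational $\eta\in(0,1)$, a polynomial-time algorithm approximates within $1+\eta$ with budget factor $2\ln(n/\eta)+1$.

*Proof.* If $b\ge n$, it is optimal to set every resistance to $1$. Otherwise let $\rho:=b/n$. A *step at* $j\ne0$ multiplies $1-\alpha_j$ by $1-\rho$, and costs at most $\rho$.

Start from $\alpha^{(0)}$ and make $\lceil2n\ln(n/\eta)\rceil$ steps, each time choosing the step that lowers $f$ the most. This respects the stated budget. It takes polynomial time, because each value of $f$ is found by solving a rational linear system of polynomial bit size.

For the analysis, run the Markov chain $P$ from agent $i$ until it first reaches agent $0$. This happens almost surely, as $P$ is irreducible. Let $T_j$ be the number of visits to $j$ before that time, and put
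$$W(\alpha):=\prod_{j\ne0}(1-\alpha_j)^{T_j},\qquad\text{with } 0^0=1.$$
Conditioning on the first move shows that the numbers $\mathbb E_i[W(\alpha)]$ satisfy the equilibrium equation, so they equal $z_i(\alpha)$. A step at $j$ therefore lowers $f$ by
$$\Delta_j=\sum_i\mathbb E_i\big[W(\alpha)\big(1-(1-\rho)^{T_j}\big)\big]\ge0.$$

Let $\alpha^*$ be optimal. For an integer $T\ge0$, the function $t\mapsto1-(1-t)^T$ is concave and nondecreasing on $[0,1]$, and it vanishes at $0$. Hence
$$1-W(\alpha^*)\le\sum_{j\ne0}\big(1-(1-\alpha_j^*)^{T_j}\big)\le\sum_{j\ne0}\Big(1+\frac{\alpha_j^*}\rho\Big)\big(1-(1-\rho)^{T_j}\big).$$
Also $W(\alpha)-W(\alpha^*)\le W(\alpha)(1-W(\alpha^*))$. Taking expectations and summing over $i$ gives
$$f(\alpha)-\mathrm{OPT}\le\sum_{j\ne0}\Big(1+\frac{\alpha_j^*}\rho\Big)\Delta_j\le2n\max_j\Delta_j.$$

After each step, the difference $f-\mathrm{OPT}$ is thus at most $1-\frac1{2n}$ times its previous value. It starts below $n$, so it ends at most $\eta$. Since $\mathrm{OPT}\ge1$, the result follows. ∎

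## 6 Conclusion

Given the Unique Games Theorem [15] and P ≠ NP, the best polynomial-time approximation ratio for L1-budgeted opinion minimization lies between $n^{1-\varepsilon}$ and $n+2$, for every fixed $\varepsilon>0$. This answers the question left in [1]. The lower bound persists with any constant budget factor, both for single-source instances and for unweighted networks of maximum degree three. The lower bound $n^{1/2-\varepsilon}$ for an exact budget, and both algorithms, are independent of [15].

These ratios concern minimization. The map $x\mapsto1-x$ exchanges minimization with maximization but does not preserve approximation ratios, so the maximization problem needs separate study. For single-source instances, it also remains to locate the budget factor, between a constant and $O(\log n)$, at which good approximations become possible.
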